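# Near-tight path complexity of multi-task learning with matrix sparsity regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**
This work studies how often a feature can enter and leave an $\ell_{2,1}$-regularized multi-task least squares model as the regularization parameter decreases. This number governs how often a feature removed by safe screening has to be brought back. For $d$ features and $K$ tasks, each with its own data, we prove an upper bound of $(2K+1)^{d-1}$. A ridge term increases this bound by a factor of at most $2d$. We then construct instances that reach at least a fraction $1-d(d-1)/(2K+1)$ of $(2K+1)^{d-1}$. The same construction shows that the base of the exponential is at least $2K-O(\sqrt{K\log K})$, uniformly in $d$. In contrast, the number is bounded independently of $K$ when the tasks share their inputs. Finally, we determine the exact worst case for the group lasso with arbitrary group sizes.

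**Keywords** Multi-task learning · Regularization path · Safe screening

## 1 Introduction

In multi-task learning (MTL) (Caruana 1997), related prediction problems are solved together so that each benefits from the others. A common way to couple them is the $\ell_{2,1}$-norm, which selects one set of features for all tasks. Zhou et al. (2020) studied this model when every task keeps its own data on its own machine. They reduced communication by screening out inactive features, and they evaluated the method on a decreasing sequence of regularization parameters. Consider, for example, a group of hospitals tuning a model in this way. A feature that has been screened out need not be transmitted, but this decision is valid only for the current parameter. The feature may be needed at the next value and become useless again at the one after. It is therefore natural to ask how many times a screened feature can return, and whether the answer depends on the number of participants.

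The worst case is well understood for a single task. Mairal and Yu (2012) proved that a lasso path with $d$ features has at most $(3^d+1)/2$ linear segments and that this number is attained. Gärtner et al. (2012) gave an exponential lower bound for support vector machines. The upper bound for the lasso counts sign patterns, each of which occurs on a single interval. This argument does not extend to the $\ell_{2,1}$-norm, where a sign becomes a point on a sphere and the path is generally curved (Yuan and Lin 2006). To our knowledge, the best available lower bound for MTL is the one inherited from the lasso, which does not grow with the number of tasks.

In this paper, we answer the question for the squared loss. Our contributions are threefold. (1) We prove that, with $K$ tasks, a feature enters or leaves the model at most $(2K+1)^{d-1}$ times. The bound holds for all data and all sample sizes. With the ridge term used by Zhou et al. (2020), it holds with an extra factor $2d$. (2) We construct instances with $(2K-1)(2K-3)\cdots(2K-2d+3)$ such changes for $d\le K+1$, with or without the ridge term. Thus the worst case has order $K^{d-1}$ for fixed $d$, although there are only $2^d$ possible supports. Without the ridge term, the leading constants also match. For arbitrary $d$, the construction gives the asymptotically optimal base $(2-o(1))K$. (3) For the group lasso with group sizes $K_1,\dots,K_d$, we show that the worst case for group $j$ is exactly $\prod_{i\ne j}(2K_i+1)$.

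Several lines of work are related to ours. Obozinski et al. (2010) followed the $\ell_{2,1}$ path numerically, and Vaiter et al. (2017) studied the local smoothness of solutions for a class of penalties that includes the group lasso. Safe screening for MTL was developed by Ndiaye et al. (2015) for shared inputs and by Wang and Ye (2015) for task-specific inputs. Bao et al. (2022) gave further distributed screening algorithms. Ndiaye et al. (2020) bounded the number of iterations that screening needs at one parameter value, whereas we count changes across parameter values. Regarding techniques, counting the complex solutions of optimality conditions is standard in the study of algebraic degree (Nie and Ranestad 2009). We take from Mairal and Yu (2012) the idea of adding features one at a time on separated scales. Multiplying oscillations by composition is also familiar from deep networks (Telgarsky 2016). The difficulty specific to MTL is that the loss does not couple different tasks, so all information between tasks has to pass through the row norms.

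## 2 Notation and preliminaries

We use the following notation.

- $[d]\overset{\text{def}}{=}\{1,\dots,d\}$, and $\|\cdot\|$ is the Euclidean norm.
- $\mathbf W_j$ and $\mathbf w^k$: the $j$th row and the $k$th column of $\mathbf W\in\mathbb R^{d\times K}$.
- $\|\mathbf W\|_{2,1}\overset{\text{def}}{=}\sum_j\|\mathbf W_j\|$, and $\|\mathbf W\|_{\mathrm F}$ is the Frobenius norm.

**Definition 1** A real function on $(0,\infty)$ has $M$ *alternations* if it takes nonzero values of alternating signs at some points $\lambda_0>\dots>\lambda_M$. We call these points *test points*.

**Definition 2** A number $r$ is a *regular value* of a smooth function $\phi$ on an open subset of $\mathbb R$ if $\phi'(\lambda)\neq0$ whenever $\phi(\lambda)=r$. By Sard's theorem, almost every $r$ is a regular value.

**Lemma 1** (Multihomogeneous Bézout bound; Morgan and Sommese 1987) *Consider $N$ polynomial equations in $N$ variables, where the variables are split into groups of sizes $N_1,\dots,N_g$. Suppose that equation $l$ has degree at most $D_{li}$ in group $i$. Then the number of complex solutions with nonsingular Jacobian is at most the coefficient of $\prod_i x_i^{N_i}$ in $\prod_{l=1}^N\sum_{i=1}^g D_{li}x_i$.*

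## 3 Problem setup

Task $k\in[K]$ has inputs $\mathbf X^k\in\mathbb R^{d\times n_k}$ and outputs $\mathbf y^k\in\mathbb R^{n_k}$. Let $n=\sum_kn_k$. With the squared loss, the formulation of Zhou et al. (2020) is

$$\min_{\mathbf W}\ \frac1{2n}\sum_{k=1}^K\big\|(\mathbf X^k)^\top\mathbf w^k-\mathbf y^k\big\|^2+\lambda\Big(\rho\|\mathbf W\|_{2,1}+\frac{1-\rho}2\|\mathbf W\|_{\mathrm F}^2\Big).\tag{1}$$

They take $\rho\in(0,1)$. We also allow $\rho=1$, which gives the multi-task lasso. We multiply (1) by $n$, drop a constant and write $\lambda$ for $n\rho\lambda$. The objective becomes

$$P_\lambda(\mathbf W)\overset{\text{def}}{=}\sum_{k=1}^K\Big(\frac12\langle\mathbf w^k,\mathbf Q^k\mathbf w^k\rangle-\langle\mathbf b^k,\mathbf w^k\rangle\Big)+\lambda\|\mathbf W\|_{2,1}+\frac{c\lambda}2\|\mathbf W\|_{\mathrm F}^2,\tag{2}$$

where $\mathbf Q^k=\mathbf X^k(\mathbf X^k)^\top$, $\mathbf b^k=\mathbf X^k\mathbf y^k$ and $c=(1-\rho)/\rho$. Every positive definite $\mathbf Q^k$ and every $\mathbf b^k$ arise from a data set with $n_k=d$. When (2) is strongly convex, its minimizer $\mathbf W(\lambda)$ is unique and depends continuously on $\lambda$, $c$ and the data.

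**Definition 3** Feature $j$ is *inactive* at $\lambda$ if some minimizer of (2) has $\mathbf W_j=\mathbf 0$, and *active* otherwise. It makes $M$ *switches* if its status alternates at some points $\lambda_0>\dots>\lambda_M>0$. We denote by $N_\rho(d,K)$ the supremum of the number of switches of a feature over all data sets.

Every change of the active set involves a switch of some feature. Hence the worst-case number of changes of the active set lies between $N_\rho(d,K)$ and $d\,N_\rho(d,K)$.

### 3.1 Optimality conditions

Let $\mathbf V(\mathbf W)$ be the matrix with columns $\mathbf b^k-\mathbf Q^k\mathbf w^k$. Its entries are the correlations between the features and the residuals. A matrix $\mathbf W$ minimizes (2) if and only if, for every $j$,

$$\mathbf V_j-c\lambda\mathbf W_j=\lambda\frac{\mathbf W_j}{\|\mathbf W_j\|}\ \text{ if }\mathbf W_j\ne\mathbf 0,\qquad\|\mathbf V_j\|\le\lambda\ \text{ if }\mathbf W_j=\mathbf 0.\tag{3}$$

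We call feature $j$ *strictly inactive* if $\|\mathbf V_j\|<\lambda$ at the optimum. The status of a feature can be read off from the problem in which it is omitted.

**Lemma 2** *Let $\widehat{\mathbf W}$ minimize (2) subject to $\mathbf W_j=\mathbf 0$. Then $\mathbf V_j(\widehat{\mathbf W})$ does not depend on the choice of $\widehat{\mathbf W}$, and feature $j$ is active if and only if $\|\mathbf V_j(\widehat{\mathbf W})\|>\lambda$.*

## 4 Recursive construction of hard instances

In the construction, an *instance* is a problem of the form (2) with $c=0$ and positive definite matrices $\mathbf Q^k$. The ridge term is restored at the end. For a given instance, we define

- a *probe*: a vector $\mathbf u=(u_1,\dots,u_K)$ in which $u_k$ is an affine function of $\mathbf w^k$ alone;
- its *width*: the number of tasks $k$ for which $u_k$ is not identically zero;
- its *slack*: the continuous function $\xi(\lambda)\overset{\text{def}}{=}\lambda^2-\|\mathbf u(\mathbf W(\lambda))\|^2$.

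A probe describes the correlations of a feature that has not yet been added. To *append* it, choose $\mathbf q\in\mathbb R^K_{>0}$ and $L>0$, introduce a new row $\boldsymbol\omega\in\mathbb R^K$, and form

$$P_\lambda(\mathbf W)+\sum_{k=1}^K\Big(\frac L2q_k\omega_k^2-\omega_ku_k(\mathbf w^k)\Big)+\lambda\|\boldsymbol\omega\|.\tag{4}$$

For large $L$, the new row reacts to the old rows but hardly disturbs them. Its reaction is described by

$$\mathbf z(\mathbf u,\lambda)\overset{\text{def}}{=}\operatorname*{argmin}_{\mathbf z}\ \sum_{k}\Big(\frac12q_kz_k^2-u_kz_k\Big)+\lambda\|\mathbf z\|.$$

By (3), $\mathbf z=\mathbf 0$ if $\|\mathbf u\|\le\lambda$. Otherwise, $\eta=\|\mathbf z\|/\lambda$ is positive and

$$z_k=\frac{\eta u_k}{1+\eta q_k},\qquad u_k-q_kz_k=\frac{u_k}{1+\eta q_k},\qquad\sum_k\frac{u_k^2}{(1+\eta q_k)^2}=\lambda^2.\tag{5}$$

The last equation determines $\eta>0$ uniquely. It is the secular equation of trust-region methods (Gay 1981).

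**Lemma 3** *For all sufficiently large $L$, (4) is an instance. Its new feature is active where $\xi<0$ and strictly inactive where $\xi>0$. For each fixed $\lambda$, its minimizer $(\mathbf W^L,\boldsymbol\omega^L)$ satisfies*

$$\mathbf W^L\to\mathbf W(\lambda),\qquad L\boldsymbol\omega^L\to\mathbf z\big(\mathbf u(\mathbf W(\lambda)),\lambda\big)\qquad\text{as }L\to\infty.$$

It therefore suffices to build a probe whose slack has many alternations. We use two operations, each of which costs one feature. *Amplification* uses the $K-h$ tasks left free by a probe of width $h$. It replaces every alternation by $2(K-h)-1$ alternations and increases the width by only one. A *reset* keeps the alternations and reduces the width to one. Algorithm 1 combines them.

**Algorithm 1** Construction of a hard instance for (1)

```
Input: d ≥ 2, K, and a maximal width m ∈ [K]
Initialize: one feature and a probe of width h = 1 (Lemma 6)
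for p = 2 to d − 1 do
    if h < m then add feature p by amplification (Lemma 6); h ← h + 1
    else add feature p by a reset (Lemma 7); h ← 1
end for
Append the current probe as feature d (Lemma 3)
if ρ < 1 then multiply all matrices Q^k by a large constant
```

## 5 Complexity analysis

We first bound the number of switches for arbitrary data, and then show that Algorithm 1 nearly reaches this bound. The proofs are given in the appendices.

### 5.1 Upper bound for arbitrary data

By symmetry, it suffices to consider feature $d$. Suppose for now that (2) is strongly convex. For $S\subseteq[d-1]$, let $\mathbf W^S(\lambda)$ be the minimizer when the rows outside $S$ are fixed to zero. Let $\Lambda_S$ be the open set of $\lambda>0$ at which all its rows in $S$ are nonzero, and define

$$\phi_S(\lambda)\overset{\text{def}}{=}\big\|\mathbf V_d(\mathbf W^S(\lambda))\big\|^2/\lambda^2,\qquad\lambda\in\Lambda_S.$$

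**Lemma 4** *The function $\phi_S$ is smooth. Let $r$ be a regular value of $\phi_S$ and let $s=|S|$. The equation $\phi_S(\lambda)=r$ has at most $(2K)^s$ solutions if $\rho=1$, and at most $2(s+1)(2K)^s$ solutions if $\rho<1$.*

Summing over $S$ gives the following theorem, which needs no assumption on the data.

**Theorem 1** *For all $d,K\ge1$ and $\rho\in(0,1)$,*

$$N_1(d,K)\le(2K+1)^{d-1},\qquad N_\rho(d,K)\le2d\,(2K+1)^{d-1}.$$

**Remark 1** With an entrywise $\ell_1$ penalty, the problem splits into $K$ lassos. By the case $K=1$ of Theorem 1, a row then switches at most $K3^{d-1}$ times. Any growth faster than linear in $K$ is thus caused by the coupling of the tasks.

### 5.2 Lower bound for task-specific data

Amplification rests on the next lemma. It shows that subtracting a single square from the sum in (5) can create almost two sign changes per term.

**Lemma 5** *For every $f\ge1$, there are positive numbers $\alpha$ and $a_i,q_i$ $(0\le i<f)$, and points $0<\eta_1<\dots<\eta_{2f-1}$, such that the functions*

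$$G(\eta)=\sum_{i=0}^{f-1}\frac{a_i^2}{(1+\eta q_i)^2},\qquad\Psi(\eta)=G(\eta)-\Big(\frac{a_0}{1+\eta q_0}+\alpha\Big)^2$$

*satisfy $(-1)^l\Psi(\eta_l)>0$ for all $l$. The numbers $\alpha$ and $a_i$ can be taken arbitrarily small.*

We call $(p,h,M)$ *attainable* if some instance with $p$ features has a probe of width at most $h$ whose slack has $M\ge1$ alternations.

**Lemma 6** *The triple $(1,1,2K-1)$ is attainable. If $(p,h,M)$ is attainable and $h<K$, then so is $\big(p+1,\,h+1,\,(2K-2h-1)M\big)$.*

**Lemma 7** *If $(p,h,M)$ is attainable, then so is $(p+1,1,M)$.*

These lemmas yield our main lower bound.

**Theorem 2** *Let $\rho\in(0,1]$, $d\ge2$ and $K\ge1$.*

*(a) If $d\le K+1$, then $N_\rho(d,K)\ge\prod_{i=1}^{d-1}(2K-2i+1)$.*

*(b) For every $m\in[K]$, $N_\rho(d,K)\ge(2K-2m+1)^{(1-1/m)(d-1)}$.*

*(c) $N_\rho(2,K)\ge2K+1$.*

*In each case, the bound is achieved on a nonempty open set of data sets with $d$ samples per task, by a feature that is alternately active and strictly inactive.*

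Together, the two theorems determine the asymptotic behavior.

**Corollary 1** *We have $N_1(2,K)=2K+1$. For all $d\ge2$,*

$$1-\frac{d(d-1)}{2K+1}\ \le\ \frac{N_1(d,K)}{(2K+1)^{d-1}}\ \le\ 1.\tag{6}$$

*As $K\to\infty$, uniformly in $d\ge2$,*

$$2K-O\big(\sqrt{K\log K}\big)\ \le\ N_1(d,K)^{1/(d-1)}\ \le\ 2K+1.\tag{7}$$

*The lower bounds also hold for $N_\rho$ with $\rho<1$. The upper bounds in (6) and (7) then hold with the extra factors $2d$ and $(2d)^{1/(d-1)}$, respectively.*

**Remark 2** The construction loses against Theorem 1 because $u_k$ may depend only on the weights of task $k$. The group lasso has no such restriction, and Appendix D shows that the upper bound is then attained exactly.

## 6 Further consequences for dynamic feature screening

The rule of Zhou et al. (2020) bounds $\|\mathbf V_j\|$ over a ball that shrinks to the dual optimum as the duality gap tends to zero. It therefore eventually discards every strictly inactive feature. Suppose that the rule is run to sufficient accuracy on an instance of Theorem 2 with $M$ switches, using the test points as the grid. Then the same feature is discarded and has to be readmitted at least $\lfloor M/2\rfloor$ times. For fixed $d$, this number has order $K^{d-1}$.

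**Shared inputs:** Zhou et al. (2020) distinguish their setting from that of Ndiaye et al. (2015) by allowing each task its own data. This distinction decides whether the number of switches can grow without limit in $K$.

**Corollary 2** *Suppose that $\mathbf X^1=\dots=\mathbf X^K$, and let $r\le d$ be the rank of $[\mathbf b^1,\dots,\mathbf b^K]$. Then the bounds of Theorem 1 hold with $r$ in place of $K$.*

**Normalized features:** Our construction gives a feature very different norms in different tasks. One might hope to avoid the effect by letting every machine normalize its features. This does not help.

**Corollary 3** *Each lower bound of Theorem 2 is also achieved by a data set with $d+1$ features and $K+1$ tasks in which all rows of all matrices $\mathbf X^k$ have the same norm.*

## 7 A numerical example

The smallest case that exceeds the lasso can be checked by hand. Take $d=K=2$, $\rho=1$ and

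$$\mathbf Q^1=\begin{pmatrix}1&3\\3&10\end{pmatrix},\quad\mathbf b^1=\begin{pmatrix}1\\2\end{pmatrix},\quad\mathbf Q^2=\frac1{1000}\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad\mathbf b^2=\begin{pmatrix}3\\3\end{pmatrix}.$$

Omit feature 2. By (5), the correlations of the two features are then

$$\mathbf V_1=\Big(\frac1{1+\eta},\ \frac3{1+\eta/1000}\Big),\qquad\mathbf V_2=(3V_{11}-1,\ 2V_{12}-3).$$

Here $\eta=0$ for $\lambda\ge\sqrt{10}$, and $\|\mathbf V_1\|=\lambda$ otherwise. Table 1 applies Lemma 2. Feature 2 makes five switches, which is the maximum for two tasks. With one task, the maximum is three.

**Table 1** Status of feature 2 along the path

| $\eta$ | 0 | 0 | 2 | 20 | 1000 | 9000 |
|---|---|---|---|---|---|---|
| $\lambda$ | 4.000 | 3.162 | 3.013 | 2.942 | 1.500 | 0.300 |
| $\lVert\mathbf V_2\rVert$ | 3.606 | 3.606 | 2.988 | 3.007 | 0.997 | 2.600 |
| Active | no | yes | no | yes | no | yes |

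## 8 Conclusion

We have shown that a feature of the multi-task lasso switches $(1+o(1))(2K)^{d-1}$ times in the worst case, for fixed $d$ and large $K$. The order $K^{d-1}$ persists with a ridge term, whereas the number is bounded independently of $K$ when the inputs are shared. Our instances use widely separated scales, and we make no claim about typical data. We have not determined the exact value of $N_1(d,K)$ when $d\ge3$ and $K\ge2$, or whether an extra factor is necessary for $\rho<1$.

## Appendix A: Optimality conditions

### A.1 Proof of Lemma 2

The loss is strictly convex in the fitted values. Hence all constrained minimizers have the same fitted values and the same $\mathbf V$. They satisfy (3) in every row other than $j$. If $\|\mathbf V_j(\widehat{\mathbf W})\|\le\lambda$, then $\widehat{\mathbf W}$ also satisfies (3) in row $j$, so feature $j$ is inactive. Conversely, a global minimizer with zero $j$th row is a constrained minimizer, and (3) gives $\|\mathbf V_j\|\le\lambda$. □

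### A.2 Proof of Lemma 3

Write $u_k=\beta_k-\langle\mathbf g^k,\mathbf w^k\rangle$. The matrix of task $k$ in (4) is

$$\begin{pmatrix}\mathbf Q^k&\mathbf g^k\\(\mathbf g^k)^\top&Lq_k\end{pmatrix}.$$

These matrices are positive definite for some $L=L_0$ and increase with $L$. Under the constraint $\boldsymbol\omega=\mathbf 0$, the minimizer is $\mathbf W(\lambda)$ and the new feature has correlations $\mathbf u(\mathbf W(\lambda))$. The statement about its status follows from Lemma 2.

The optimal value of (4) is at most zero, so the minimizers are bounded for $L\ge L_0$. Minimizing over $\boldsymbol\omega$ alone gives $L\boldsymbol\omega^L=\mathbf z(\mathbf u(\mathbf W^L),\lambda)$. The right-hand side is bounded, so $\boldsymbol\omega^L\to\mathbf 0$. Moreover, $\mathbf W^L$ minimizes the old objective with $\mathbf b^k$ replaced by $\mathbf b^k-\omega_k^L\mathbf g^k$. Therefore $\mathbf W^L\to\mathbf W(\lambda)$, and the continuity of $\mathbf z$ gives the second limit. □

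## Appendix B: Complexity analysis

### B.1 Upper bound

For use in Appendix D, we allow row $j$ to have any length $K_j$ in this subsection. We also allow the loss to be any least squares function of all the weights, with $\mathbf V$ its negative gradient. Condition (3) and Lemma 2 remain valid with the same proofs. The MTL problem is a special case with $K_j=K$.

#### B.1.1 Proof of Lemma 4

For $\lambda\in\Lambda_S$, the objective restricted to the rows in $S$ is smooth near $\mathbf W^S(\lambda)$ and has a positive definite Hessian. By the implicit function theorem, $\mathbf W^S$ and $\phi_S$ are smooth.

Put $\mathbf Z_j=\mathbf V_j-c\lambda\mathbf W_j$. Consider the following square polynomial system in $\lambda$, $(\mathbf W_j)_{j\in S}$ and $(\eta_j)_{j\in S}$, where squared norms are read as sums of squares:

$$\mathbf W_j=\eta_j\mathbf V_j\quad(j\in S),\qquad\|\mathbf Z_j\|^2=\lambda^2\quad(j\in S),\qquad\|\mathbf V_d\|^2=r\lambda^2.\tag{8}$$

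By (3), each root of $\phi_S(\lambda)=r$ gives a real solution of (8), with $\mathbf W=\mathbf W^S(\lambda)$ and $1/\eta_j=\lambda/\|\mathbf W_j\|+c\lambda$.

We first show that this solution is nonsingular. Let $(\dot\lambda,\dot{\mathbf W},\dot{\boldsymbol\eta})$ be a real vector in the kernel of the Jacobian, and use dots for the corresponding directional derivatives. Let $\mathbf e_j=\mathbf W_j/\|\mathbf W_j\|$, and let $\Pi_j$ be the projection onto its orthogonal complement. The vector $\mathbf V_j$ is a positive multiple of $\mathbf e_j$, and $\mathbf Z_j=\lambda\mathbf e_j$. The first equations in (8) give $\Pi_j\dot{\mathbf V}_j=\Pi_j\dot{\mathbf W}_j/\eta_j$, so

$$\Pi_j\dot{\mathbf Z}_j=\Big(\frac1{\eta_j}-c\lambda\Big)\Pi_j\dot{\mathbf W}_j=\frac\lambda{\|\mathbf W_j\|}\Pi_j\dot{\mathbf W}_j.$$

The second equations give $\langle\mathbf e_j,\dot{\mathbf Z}_j\rangle=\dot\lambda$. Hence

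$$\dot{\mathbf Z}_j=\dot\lambda\,\mathbf e_j+\frac\lambda{\|\mathbf W_j\|}\Pi_j\dot{\mathbf W}_j\qquad(j\in S).$$

This is the linearization of the stationarity equations in (3). Since the Hessian is invertible, $\dot{\mathbf W}=\dot\lambda\,(\mathbf W^S)'(\lambda)$. The last equation in (8) now gives $\dot\lambda\,\lambda^2\phi_S'(\lambda)=0$. As $r$ is regular, $\dot\lambda=0$ and $\dot{\mathbf W}=\mathbf 0$. Finally, the first equations give $\dot\eta_j\mathbf V_j=\mathbf 0$, so $\dot\eta_j=0$.

Next, we count the nonsingular solutions by Lemma 1. Let $\kappa=\sum_{j\in S}K_j$, and let each $\eta_j$ form a group of its own.

If $c=0$, put $\mathbf W$ and $\lambda$ in one group. Since $\mathbf V$ is affine, the bound is the coefficient of $x^{\kappa+1}\prod_jy_j$ in

$$(2x)^{s+1}\prod_{j\in S}(x+y_j)^{K_j}.$$

This coefficient is $2\prod_{j\in S}(2K_j)$. The system is invariant under $\lambda\mapsto-\lambda$, so at most $\prod_{j\in S}(2K_j)$ nonsingular solutions have $\lambda>0$.

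If $c>0$, put $\mathbf W$ and $\lambda$ in separate groups. The bound is the coefficient of $x^\kappa t\prod_jy_j$ in

$$(2x+2t)^{s+1}\prod_{j\in S}(x+y_j)^{K_j},$$

which is $2(s+1)\prod_{j\in S}(2K_j)$. □

#### B.1.2 Proof of Theorem 1

Suppose that the status of feature $d$ alternates at $\lambda_0>\dots>\lambda_M$. Let $\widehat{\mathbf W}(\lambda)$ minimize the objective subject to $\mathbf W_d=\mathbf 0$, and put $\phi(\lambda)=\|\mathbf V_d(\widehat{\mathbf W}(\lambda))\|^2/\lambda^2$. By Lemma 2, there is an $\epsilon>0$ such that

$$\phi(\lambda_i)<1+\epsilon\ \text{ at the inactive points},\qquad\phi(\lambda_i)>1+2\epsilon\ \text{ at the active points}.\tag{9}$$

We may assume strong convexity. Indeed, if $c=0$, add $\frac\delta2\|\mathbf W\|_{\mathrm F}^2$ to the loss. This does not change $\mathbf V_d$ on matrices with zero $d$th row. As $\delta\to0$, the constrained minimizers at $\lambda_i$ stay bounded because of the penalty, and their limit points are constrained minimizers of the original problem. Thus (9) still holds for small $\delta>0$.

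Now $\phi$ is continuous. Choose $r\in(1+\epsilon,1+2\epsilon)$ that is a regular value of every $\phi_S$. By (9), the equation $\phi(\lambda)=r$ has at least $M$ solutions. For such a solution, let $S$ be the set of nonzero rows of $\widehat{\mathbf W}(\lambda)$. Then $\mathbf W^S(\lambda)=\widehat{\mathbf W}(\lambda)$, so $\lambda\in\Lambda_S$ and $\phi_S(\lambda)=r$. For $c=0$, the count in B.1.1 gives

$$M\le\sum_{S\subseteq[d-1]}\ \prod_{j\in S}(2K_j)=\prod_{j=1}^{d-1}(2K_j+1).\tag{10}$$

For $c>0$, each term has the extra factor $2(|S|+1)\le2d$. □

### B.2 Lower bound

After a feature has been appended, a new probe may use $L\omega_k$ in its $k$th coordinate. We only ever require strict inequalities at finitely many values of $\lambda$. By Lemma 3, it suffices to check them in the limit, where the old weights equal $\mathbf W(\lambda)$ and $L\boldsymbol\omega$ equals $\mathbf z$. We therefore write new probes in terms of $\mathbf z$, and always choose $L$ after the other parameters of the step.

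#### B.2.1 Proof of Lemma 5

Set $\alpha=20^{-2f}$, $a_0=q_0=1$ and $\eta_l=20^l$. For $1\le i<f$, set $q_i=20^{-2i}$ and $a_i=4\sqrt{\alpha q_i}$. Expanding the square gives

$$\frac{\eta\,\Psi(\eta)}{2\alpha}=8\sum_{i=1}^{f-1}\frac{\eta q_i}{(1+\eta q_i)^2}-\frac\eta{1+\eta}-\frac{\alpha\eta}2.$$

Evaluate this at $\eta_l$. If $l$ is even, the term with $i=l/2$ equals $1/4$. The right-hand side is then at least $2-1-1/40>0$.

If $l$ is odd, the numbers $\eta_lq_i$ are distinct odd powers of $20$. Since $x/(1+x)^2\le\min(x,1/x)$, the right-hand side is at most

$$16\,(20^{-1}+20^{-3}+\cdots)-\frac{20}{21}=\frac{320}{399}-\frac{380}{399}<0.$$

Multiplying $\alpha$ and all $a_i$ by $\delta>0$ multiplies $\Psi$ by $\delta^2$, which proves the last statement. □

#### B.2.2 Proof of Lemma 6

For the first statement, apply Lemma 5 with $f=K$ and number the tasks from $0$. Take one feature with $Q^i=q_i$ and $b^i=a_i$. Let the probe be $a_0-q_0w^0+\alpha$ in task $0$ and zero elsewhere. Its slack is positive for large $\lambda$. By (5), the slack equals $\Psi(\eta_l)$ at $\lambda=\sqrt{G(\eta_l)}$. Since $G$ is strictly decreasing, this gives $2K-1$ alternations.

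For the second statement, let $\mathbf u$ be the given probe and $\xi$ its slack. Choose $f=K-h$ tasks on which $\mathbf u$ vanishes, call them *free*, and number them $0,\dots,f-1$. Apply Lemma 5 with constants so small that $G(0)$ and $(a_0+\alpha)^2$ are less than every positive value of $\xi$ at a test point.

Append the probe $\widetilde{\mathbf u}$ that equals $a_i$ on free task $i$ and agrees with $\mathbf u$ on the other tasks. Use the numbers $q_i$ of Lemma 5 on the free tasks, and $q_k=\epsilon$ on the others. Note that

$$\|\widetilde{\mathbf u}\|^2=\lambda^2-\xi(\lambda)+G(0).\tag{11}$$

The new probe is obtained from $\mathbf u$ by setting its coordinate in free task $0$ to $a_0-q_0z_0+\alpha$. It has width at most $h+1$, and its limiting slack is

$$\xi_+(\lambda)=\xi(\lambda)-(a_0-q_0z_0+\alpha)^2.$$

At a test point with $\xi<0$, we have $\xi_+<0$. At a test point with $\xi>0$, (11) gives $\mathbf z=\mathbf 0$, and hence $\xi_+=\xi-(a_0+\alpha)^2>0$.

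Now take two consecutive test points and move from the one with $\xi>0$ to the one with $\xi<0$. By the intermediate value theorem, we meet, in this order, points at which $\xi$ equals

$$G(\eta_1)>G(\eta_2)>\dots>G(\eta_{2f-2}).$$

At the $l$th of these points, (11) gives $\|\widetilde{\mathbf u}\|>\lambda$, and the secular equation in (5) reads

$$\frac{\|\mathbf u\|^2}{(1+\epsilon\eta)^2}+G(\eta)=\|\mathbf u\|^2+G(\eta_l).$$

The left-hand side is decreasing in $\eta$. As $\epsilon\to0$, it converges pointwise to the strictly decreasing function $\|\mathbf u\|^2+G(\eta)$. The root therefore tends to $\eta_l$. Since $a_0-q_0z_0=a_0/(1+\eta q_0)$, the value of $\xi_+$ tends to $\Psi(\eta_l)$.

Choose $\epsilon$ small enough for all of these finitely many points. Between the two test points, endpoints included, the signs of $\xi_+$ are $+,-,+,\dots,+,-$, with $2f-1$ changes. There are $M$ such intervals, which gives $(2f-1)M$ alternations. □

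#### B.2.3 Proof of Lemma 7

Add a small constant to $u_1$ so that it is nonzero at every test point and the signs of $\xi$ there are unchanged. Append this probe with all $q_k=1$. By (5), $z_1=0$ at the test points with $\xi>0$, and $z_1\ne0$ at those with $\xi<0$. The probe $(Cz_1,0,\dots,0)$ has width one and limiting slack $\lambda^2-C^2z_1^2$. For large $C$, this slack has the sign of $\xi$ at every test point. □

#### B.2.4 Proof of Theorem 2

We first show that attainability of $(d-1,h,M)$ implies $N_\rho(d,K)\ge M$. Append the probe. By Lemma 3, feature $d$ is alternately active and strictly inactive at $M+1$ points when $c=0$. Both properties persist under small changes of the data and of $c$, by continuity of the minimizer.

For a given $c>0$, replace every $\mathbf Q^k$ by $T\mathbf Q^k$. The substitution $\mathbf U=T\mathbf W$ turns the objective into $1/T$ times the original one with ridge parameter $c/T$, and it preserves the correlations. The pattern therefore persists for large $T$, and again on an open set of data.

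(a) Applying Lemma 6 repeatedly shows that $\big(p,\,p,\,\prod_{i=1}^p(2K-2i+1)\big)$ is attainable for every $p\le K$. Take $p=d-1$.

(b) In Algorithm 1, the resets occur at features $m+1,2m+1,\dots$. Thus at most $(d-1)/m$ of the first $d-1$ features come from resets. Each of the others contributes a factor of at least $2K-2m+1$.

(c) Take one feature with $Q^k=k$ and $b^k=1$. For $\lambda<\sqrt K$, its correlations are $v_k=1-kw^k=1/(1+k\eta)$, with $\|\mathbf v\|=\lambda$. By partial fractions, the functions $v_k$ and $v_k^2$ span all rational functions with denominator $\prod_k(1+k\eta)^2$ and numerator of degree less than $2K$. We can therefore choose

$$R(\eta)=\sum_k(\alpha_kv_k+\beta_kv_k^2)$$

with sign $(-1)^{l-1}$ at $\eta=l$, for $l\in[2K]$. After a small perturbation, $\boldsymbol\alpha\ne\mathbf 0$.

Consider the probe $u_k=v_k+\epsilon(\alpha_k+\beta_kv_k)$. At $\eta=l$, its slack is $-2\epsilon R(l)+O(\epsilon^2)$, which has sign $(-1)^l$ for small $\epsilon>0$. The slack is positive for large $\lambda$ and tends to $-\epsilon^2\|\boldsymbol\alpha\|^2<0$ as $\lambda\to0$. Hence $(1,K,2K+1)$ is attainable. □

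#### B.2.5 Proof of Corollary 1

The upper bounds come from Theorem 1, and Theorem 2(c) gives equality for $d=2$. For $d\le K+1$, Theorem 2(a) shows that the ratio in (6) is at least

$$\prod_{i=1}^{d-1}\Big(1-\frac{2i}{2K+1}\Big)\ge1-\frac{d(d-1)}{2K+1}.$$

For $d>K+1$, the left-hand side of (6) is negative. For (7), take $m=\lceil\sqrt{K\ln K}\rceil$ and $x=2K-2m+1$ in Theorem 2(b). Then $x^{1-1/m}\ge x\,(1-\ln(2K)/m)=2K-O(\sqrt{K\log K})$. □

## Appendix C: More details of the consequences for screening

### C.1 Proof of Corollary 2

Let $\mathbf B=[\mathbf b^1,\dots,\mathbf b^K]$. Choose an orthogonal matrix $\mathbf O$ such that the last $K-r$ columns of $\mathbf B\mathbf O$ vanish. Since all $\mathbf Q^k$ are equal, the substitution $\mathbf W\mapsto\mathbf W\mathbf O$ replaces $\mathbf B$ by $\mathbf B\mathbf O$ in (2) and preserves all row norms. This amounts to rotating the outputs. Every minimizer of the new problem vanishes in its last $K-r$ columns, since otherwise setting them to zero would decrease the objective. What remains is a problem with $r$ tasks, and there are no switches if $r=0$. □

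### C.2 Proof of Corollary 3

Start from the instance with $c=0$ in B.2.4. Scaling all $\mathbf Q^k$ by a common positive factor changes no status, so we may assume that all $Q^k_{jj}<1$. Put $g^k_j=(1-Q^k_{jj})^{1/2}$. Add a feature $0$ and a task $0$, and add to the loss the terms

$$\frac12\sum_{k=1}^Ke_k^2+\frac12\sum_{j=0}^dW_{j0}^2-BW_{00},\qquad e_k\overset{\text{def}}{=}W_{0k}+\langle\mathbf g^k,\mathbf w^k\rangle,$$

where $\mathbf w^k$ still denotes the old weights. The new matrices are positive definite and have unit diagonal.

Fix a test point $\lambda$ and let $B\to\infty$. At the optimum, $W_{j0}=0$ for $j\ge1$. Condition (3) in row $0$ gives $W_{00}\ge B-\lambda$ and $|e_k|\le\lambda$. By (3) in the other rows, the old weights solve the old problem with $\mathbf b^k$ replaced by $\mathbf b^k-e_k\mathbf g^k$. They are therefore bounded, and so is $W_{0k}$ for $k\ge1$. Using (3) again,

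$$|e_k|=\lambda|W_{0k}|/\|\mathbf W_0\|\to0.$$

Thus the weights and correlations of the old features converge to their original values, and the pattern persists for large $B$. The scaling that handles $\rho<1$ in B.2.4 keeps all diagonal entries equal. □

## Appendix D: Extension to single task learning with group sparsity

We finally consider the group lasso (Yuan and Lin 2006),

$$\min_{\mathbf w_1,\dots,\mathbf w_d}\ \frac12\Big\|\sum_{j=1}^d\mathbf A_j^\top\mathbf w_j-\mathbf y\Big\|^2+\lambda\sum_{j=1}^d\|\mathbf w_j\|,\qquad\mathbf w_j\in\mathbb R^{K_j},\tag{12}$$

with arbitrary matrices $\mathbf A_j$. Switches of a group are defined as in Definition 3.

**Theorem 3** *For all group sizes $K_1,\dots,K_d$, the maximal number of switches of group $j$ in (12) is exactly $\prod_{i\ne j}(2K_i+1)$.*

**Proof** We may assume that $j=d$. The upper bound is (10).

For the lower bound, each coordinate of a probe may now be an affine function of all the weights. Lemma 3 holds with the same proof, applied to the single Hessian of the loss. Suppose that we have a strongly convex problem and a scalar affine function $\sigma$ of its weights with $M$ alternations along the path. We start with no groups, $\sigma=1$ and $M=0$.

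To add a group of size $K$, append the probe $u_k=C\sigma$ with $q_k=k$, for $k\in[K]$. The function $\eta(\lambda)=\|\mathbf z\|/\lambda$ is continuous. It vanishes for large $\lambda$ and wherever $\sigma=0$. By (5), it exceeds $K+1$ at all test points when $C$ is large. Define

$$R(\eta)=\prod_{k=1}^K\frac{\eta-k-1/2}{1+k\eta}.$$

By partial fractions, $R$ is a linear combination of $1$ and the functions $\eta/(1+k\eta)$. Since $z_k=C\sigma\eta/(1+k\eta)$, the function $\sigma_+=\sigma R(\eta)$ is a linear combination of $\sigma,z_1,\dots,z_K$.

From each test point, move toward each neighboring test point until $\eta$ first vanishes. From the largest test point, also move upward until $\eta$ first vanishes. This gives $2M+1$ intervals with disjoint interiors, and $\sigma$ has constant sign in the interior of each. On each interval we meet, in order, points with $\eta=K,K-1,\dots,1$. The sign of $R$ alternates along the test point and these $K$ points. Between two neighboring test points, $\sigma$ has opposite signs at the two chosen points with $\eta=1$. Hence $\sigma_+$ has $M_+=M+K(2M+1)$ alternations, that is,

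$$2M_++1=(2K+1)(2M+1).$$

By Lemma 3, these alternations persist for large $L$.

After groups $1,\dots,d-1$ have been added, $2M+1=\prod_{i<d}(2K_i+1)$. Append the probe $(C\sigma,0,\dots,0)$ as group $d$. For large $C$, its slack $\lambda^2-C^2\sigma^2$ is negative at the $M+1$ test points. It is positive at the zeros of $\sigma$ between them and for large $\lambda$. By Lemma 3, group $d$ makes $2M+1$ switches. □

For groups of size one, Theorem 3 gives $3^{d-1}$, in agreement with the construction of Mairal and Yu (2012).
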